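\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\bst}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{1_{#1}}

\begin{document}
\title{Undiscounted optimal stopping with unbounded rewards:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main results of Palczewski and Stettner
(arXiv:1607.06018) on undiscounted optimal stopping. A Feller--Markov process
converges to its invariant measure in total variation at an integrable rate,
locally uniformly in the starting point. The running reward is bounded and
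continuous with a negative invariant mean. The terminal reward is continuous,
possibly unbounded, and satisfies their uniform integrability conditions. Then
the value function is continuous, and it is optimal to stop when it first
equals the terminal reward. The proof rests on discrete backward induction and
one estimate of the running reward. It uses neither zero-potentials nor the
continuous-time theory of optimal stopping.
\end{abstract}

\section{Introduction}

Consider a Feller--Markov process $(X_t)$, with filtration $(\ef_t)$, on a
locally compact separable metric space $E$. Write $\prob^x$ and $\ee^x$ for
probability and expectation when $X_0=x$. Given a bounded continuous function
$f$ and a continuous, possibly unbounded, function $g$, the undiscounted
stopping problem is
\begin{equation}\label{eq:problem}
w(x)=\sup_\tau\liminf_{T\to\infty}\ee^x\{Y_{\tau\wedge T}\},
\qquad Y_t=\int_0^t f(X_s)\,ds+g(X_t).
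\end{equation}
Palczewski and Stettner \cite{PS16} have two main results about it, both under
integrability conditions on $(g(X_t))$. Their Theorem~4.8 says that the first
entrance time to $\{w=g\}$ is optimal if the running reward penalises waiting
in the sense of assumption (C3) below. Their Theorem~4.15 gives this
optimality and the continuity of $w$ when the integrability conditions are
locally uniform, the process approaches its invariant measure $\mu$ at an
integrable rate, and $\mu(f)<0$. We prove both results in full, as Theorems
\ref{thm:optimal} and \ref{thm:continuous}.

The argument in \cite{PS16} extends that of \cite{PS14} for bounded rewards
and needs three preparatory stages. The continuous-time problem with a finite
horizon is solved, using a continuity theorem from \cite{S11} and results of
Fakeev \cite{F70,F71}. Meyer's theorem on increasing limits of
right-continuous supermartingales carries the Bellman inequality to the
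infinite horizon. Finally, the zero-potential of a centred modification of $f$
is shown to be continuous, to generate a martingale and to be bounded from
below; the last two facts come from a vanishing discount argument
\cite[Lemmas 2.18 and 2.19]{PS14}.

Two observations let us dispense with these stages. First, backward induction
can be run on a finite grid that starts at a stopping time. The Bellman
principle at that time then follows by monotone convergence, with no need for
path regularity of $w(X_t)$. Second, the running reward collected before a
stopping time is the reward up to a fixed horizon minus the reward that
remains, and ergodicity controls both terms directly. This bounds the mean of
the optimal stopping time. It also bounds, uniformly on compact sets, the
running reward lost by truncating that time. The latter step is left unproved
in \cite{PS16}, see Remark \ref{rem:tail}.

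Several ingredients are borrowed. Dyadic approximation of stopping problems is
classical \cite{M73,Sh78}, and is used to prove continuity of value functions
in \cite{PS10,JS}. Lemma \ref{lem:bellman} is a form of the well-known
Markovian description of the Snell envelope \cite{F71,ELM}. Raising $f$
outside a compact set and then waiting for the process to enter that set are
ideas of \cite[Lemma 2.19 and Theorem 2.28]{PS14}, where they are applied to
the zero-potential. The passage from the Bellman principle to optimality is a
condensed version of \cite[Lemmas 2.4, 2.9 and Theorem 2.11]{PS14}.

Section \ref{sec:prelim} lists the assumptions on the process and estimates
the running reward. Section \ref{sec:grid} treats stopping on a finite grid.
The two theorems are stated and proved in Section \ref{sec:infinite}.

\section{Preliminaries}\label{sec:prelim}

As usual, the paths of $(X_t)$ are right-continuous with left limits in $E$,
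and the filtration is right-continuous and completed. Let $P_t$ be the
transition semigroup, $\|\cdot\|$ the supremum norm, $\mathcal C_b$ the space
of bounded continuous functions and $\mathcal C_0$ the subspace of those
vanishing at infinity. We denote by $\bst$ the set of bounded stopping times.
Any $\tau\wedge T$ lies in $\bst$, and it equals $\tau$ for large $T$ if
$\tau\in\bst$. Hence
\[
w(x)=\sup_{\sigma\in\bst}\ee^x\{Y_\sigma\}\ge g(x).
\]
The assumptions carry the same labels as in \cite{PS16}.
\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$ for all $t\ge0$.
\item[(A2)] For a probability measure $\mu$, a function $K\ge0$ bounded on
compact sets and an integrable function $h\ge0$ on $[0,\infty)$,
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t),\qquad x\in E,\ t\ge0 .
\]
\end{description}
In \cite{PS16}, (A2) also requires $\ee^x\{K(X_T)\}<\infty$. We do not need
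this.

We use the following basic consequences of (A1), see \cite[Chapter 3]{D65} and
\cite[Chapter III]{RY}. The process is strong Markov. It is quasi
left-continuous: $X_{\tau_k}\to X_\tau$ a.s.\ when stopping times $\tau_k$
increase to a finite $\tau$. Moreover $P_t\,\mathcal C_b\subseteq\mathcal
C_b$, and $\|P_t\phi-\phi\|\to0$ as $t\to0$ for $\phi\in\mathcal C_0$. Finally
(cf.\ \cite[Proposition 2.1]{PS10}), for each compact $\Gamma$ and $T>0$,
\begin{equation}\label{eq:contain}
\inf_{L\text{ compact}}\ \sup_{x\in\Gamma}
\prob^x\{X_t\notin L\text{ for some }t\le T\}=0 .
\end{equation}
To see this, fix $\eta>0$ and use Dini's theorem to find $\chi\in\mathcal C_0$
with $0\le\chi\le1$ and $P_T\chi\ge1-\eta$ on $\Gamma$. The family
$\{P_s\chi:s\le T\}$ is compact in $\mathcal C_0$, so its members are at most
$\eta$ outside one relatively compact open set. If $\theta$ is the exit time
from that set, the strong Markov property gives
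$1-\eta\le P_T\chi(x)\le\prob^x\{\theta>T\}+\eta$ on $\Gamma$.

Ergodicity is used only in the next lemma.

\begin{lemma}\label{lem:running}
Assume {\rm(A1)}, {\rm(A2)} and $\mu(f)<0$. There is $\delta>0$ such that for
every compact set $\Gamma$:
\begin{enumerate}
\item[\rm(i)] $\displaystyle\sup_{x\in\Gamma}\,\sup_{\sigma\in\bst}
\ee^x\Big\{\int_0^\sigma\big(f(X_s)+\delta\big)ds\Big\}<\infty$;
\item[\rm(ii)] if $\tau$ is a stopping time with
$\sup_{x\in\Gamma}\ee^x\{\tau\}<\infty$, then
\[
\limsup_{T\to\infty}\,\sup_{x\in\Gamma}
\ee^x\Big\{\int_{\tau\wedge T}^\tau f(X_s)\,ds\Big\}\le0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a compact set $C$ so large that $\bar f=f\ind{C}+\|f\|\ind{E\setminus C}$
has $\mu(\bar f)<0$. Put $\delta=-\mu(\bar f)$ and $\psi=\bar f+\delta$. Then
$\psi\ge f+\delta$, $\mu(\psi)=0$, and $\psi\ge0$ outside $C$. By (A2),
\begin{equation}\label{eq:mixing}
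\Big|\ee^y\Big\{\int_a^b\psi(X_s)\,ds\Big\}\Big|\le K(y)\,r(a),
\qquad r(a):=\|\psi\|\int_a^\infty h(s)\,ds,
\end{equation}
for $y\in E$ and $0\le a\le b<\infty$. The function $r$ decreases to $0$.

Let $0\le T\le S$ and let $\sigma\le S$ be a stopping time. Since
$\int_{\sigma\wedge T}^\sigma=\int_T^S-\int_{\sigma\vee T}^S$, we have
\begin{equation}\label{eq:split}
\ee^x\Big\{\int_{\sigma\wedge T}^\sigma\big(f(X_s)+\delta\big)ds\Big\}
\le K(x)\,r(T)-\ee^x\{I\},
\qquad I:=\int_{\sigma\vee T}^S\psi(X_s)\,ds .
\end{equation}
The integrand of $I$ is non-negative before
$\theta=\inf\{t\ge\sigma\vee T:X_t\in C\}\wedge S$, and $X_\theta\in C$ if
$\theta<S$. The strong Markov property at $\theta$ and \eqref{eq:mixing} give
\begin{equation}\label{eq:M}
\ee^x\{I\,|\,\ef_\sigma\}\ge-M,\qquad M:=r(0)\sup_CK .
\end{equation}
With $T=0$, this bounds the expectation in (i) by $K(x)r(0)+M$.

For (ii), take $0<R<T<S$, a compact set $L$ and $\sigma=\tau\wedge S$. The
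event $B=\{\tau\le R,\ X_\tau\in L\}$ belongs to $\ef_\sigma$. On $B$, the
strong Markov property at $\sigma$ and \eqref{eq:mixing} give
$\ee^x\{I\,|\,\ef_\sigma\}\ge-r(T-R)\sup_LK$. Off $B$ we use \eqref{eq:M}.
Insert these bounds in \eqref{eq:split} and let $S\to\infty$. By dominated
convergence, for $x\in\Gamma$,
\[
\ee^x\Big\{\int_{\tau\wedge T}^\tau f(X_s)\,ds\Big\}
\le K(x)\,r(T)+r(T-R)\sup_LK+M\,\prob^x(B^c).
\]
The last term does not depend on $T$. It is made uniformly small on $\Gamma$
by choosing $R$ from Markov's inequality and then $L$ from \eqref{eq:contain}.
The other two terms tend to $0$ uniformly on $\Gamma$ as $T\to\infty$.
\end{proof}

\section{Optimal stopping on a finite grid}\label{sec:grid}

In this section we assume (A1) and, for every $T>0$:
\begin{description}
\item[(B)$_T$] Each point has a compact neighbourhood $\Gamma$ such that
$\zeta_T=\sup_{t\le T}|g(X_t)|$ satisfies
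\[
\lim_{n\to\infty}\sup_{x\in\Gamma}\ee^x\{\zeta_T\ind{\zeta_T>n}\}=0 .
\]
\end{description}
By a finite covering, the same holds for every compact $\Gamma$. Thus
$\sup_{x\in\Gamma}\ee^x\{\zeta_T\ind{A}\}$ is small whenever
$\sup_{x\in\Gamma}\prob^x(A)$ is small.

The only result we need from optimal stopping is backward induction
\cite[Section 1.1]{PeSh}. Let $\xi_0,\dots,\xi_N$ be integrable and adapted to
$(\mathcal G_k)$, and put $U_N=\xi_N$ and
$U_k=\xi_k\vee\ee\{U_{k+1}|\mathcal G_k\}$. Then $\ee\{U_0\}$ is the maximum
of $\ee\{\xi_\nu\}$ over $(\mathcal G_k)$-stopping times $\nu\le N$.

For $n\ge1$ let $N=n2^n$ and $D_n=\{k2^{-n}:k=0,\dots,N\}$, and define
\[
Q_n\phi(x)=g(x)\vee\ee^x\Big\{\int_0^{2^{-n}}f(X_s)\,ds+\phi(X_{2^{-n}})\Big\},
\qquad v_n=Q_n^Ng .
\]
The iterates are well defined because, by induction,
$|Q_n^kg(x)|\le t\|f\|+\ee^x\{\zeta_t\}$ with $t=k2^{-n}$.

Given $\tau\in\bst$, put $t_k=\tau+k2^{-n}$ and apply backward induction to
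$\xi_k=Y_{t_k}$ and $\mathcal G_k=\ef_{t_k}$. By the strong Markov property,
$U_k=\int_0^{t_k}f(X_s)\,ds+Q_n^{N-k}g(X_{t_k})$. Also, $\nu$ is a
$(\mathcal G_k)$-stopping time exactly when $t_\nu$ is an $(\ef_t)$-stopping
time. Therefore
\begin{equation}\label{eq:grid}
\ee^x\Big\{\int_0^\tau f(X_s)\,ds+v_n(X_\tau)\Big\}
=\max_{\sigma\in\bst,\ \sigma-\tau\in D_n}\ee^x\{Y_\sigma\}.
\end{equation}
In particular ($\tau=0$), $v_n$ is the value of stopping on the grid $D_n$.

\begin{lemma}\label{lem:bellman}
The functions $v_n$ increase to $w$, and for all $x\in E$ and $\tau\in\bst$,
\begin{equation}\label{eq:bellman}
\ee^x\{Y_\tau\}+\ee^x\{(w-g)(X_\tau)\}
=\sup_{\sigma\in\bst,\ \sigma\ge\tau}\ee^x\{Y_\sigma\}.
\end{equation}
\end{lemma}

\begin{proof}
Round a bounded stopping time $\sigma\ge\tau$ up to
$\sigma^{(n)}=\tau+2^{-n}\lceil2^n(\sigma-\tau)\rceil$. This is a stopping
time, because $\{\sigma\le t_k\}\in\ef_{t_k}$, and $\sigma^{(n)}-\tau\in D_n$
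for large $n$. Right-continuity and dominated convergence give
$\ee^x\{Y_{\sigma^{(n)}}\}\to\ee^x\{Y_\sigma\}$. Since $D_n\subset D_{n+1}$,
the right-hand side of \eqref{eq:grid} increases to that of
\eqref{eq:bellman}. For $\tau=0$ this says that $v_n\uparrow w$. As
$v_n\ge g$, monotone convergence now applies to the left-hand side of
\eqref{eq:grid} and yields \eqref{eq:bellman}.
\end{proof}

\begin{lemma}\label{lem:uniform}
Each $v_n$ is continuous. For every compact $\Gamma$ and all $T,\eta>0$ there
is $n$ such that $\ee^x\{Y_\sigma\}\le v_n(x)+\eta$ for all $x\in\Gamma$ and
all stopping times $\sigma\le T$.
\end{lemma}

\begin{proof}
Let $\sigma^{(n)}=2^{-n}\lceil2^n\sigma\rceil$, and suppose first that
$g\in\mathcal C_0$. Then $Q_n$ maps $\mathcal C_b$ into itself, so $v_n$ is
continuous. Since $\sigma^{(n)}-\sigma$ is $\ef_\sigma$-measurable, the strong
Markov property gives
\begin{equation}\label{eq:round}
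\big|\ee^x\{Y_{\sigma^{(n)}}\}-\ee^x\{Y_\sigma\}\big|
\le2^{-n}\|f\|+\sup_{s\le2^{-n}}\|P_sg-g\|\longrightarrow0 .
\end{equation}

For general $g$, take a compact set $L$ and a continuous compactly supported
$\chi:E\to[0,1]$ equal to $1$ on $L$. For every stopping time bounded by $S$,
replacing $g$ with $\chi g\in\mathcal C_0$ changes the expected reward by at
most
\[
\ee^x\big\{\zeta_S\ind{\{X_t\notin L\text{ for some }t\le S\}}\big\}.
\]
By \eqref{eq:contain} and (B)$_S$, we can choose $L$ to make this at most
$\eta/3$ on $\Gamma$. Taking $S=n$ shows that $v_n$ is a uniform limit of
continuous functions on each compact set, so it is continuous. Taking $S=T+1$
and applying \eqref{eq:round} to $\chi g$, we find $n\ge T+1$ such that
$\ee^x\{Y_\sigma\}\le\ee^x\{Y_{\sigma^{(n)}}\}+\eta\le v_n(x)+\eta$ for all
$x\in\Gamma$ and $\sigma\le T$.
\end{proof}

\section{Optimal stopping over an infinite horizon}\label{sec:infinite}

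We return to problem \eqref{eq:problem}. A stopping time $\tau$ is
\emph{$\ve$-optimal} if
$\liminf_{T\to\infty}\ee^x\{Y_{\tau\wedge T}\}\ge w(x)-\ve$ for all $x$, and
\emph{optimal} if this holds with $\ve=0$. For $\ve>0$ put
\[
\tau_\ve=\inf\{t\ge0:w(X_t)\le g(X_t)+\ve\},\qquad
\tau^*=\inf\{t\ge0:w(X_t)\le g(X_t)\}.
\]
The first theorem needs three conditions, each imposed for every $x\in E$.
\begin{description}
\item[(C1)] $\ee^x\{\zeta^+\}<\infty$, where $\zeta^+=\sup_{t\ge0}g^+(X_t)$.
\item[(C2)] If $A_T\in\ef_T$ and $\prob^x(A_T)\to0$ as $T\to\infty$, then
$\ee^x\{\ind{A_T}g^-(X_T)\}\to0$.
\item[(C3)] For some $d(x)<0$,
\[
\gamma(x):=\sup_{\sigma\in\bst}
\ee^x\Big\{\int_0^\sigma\big(f(X_s)-d(x)\big)ds\Big\}<\infty .
\]
\end{description}
In \cite{PS16}, $\gamma$ is written with a lower limit as in
\eqref{eq:problem}. The two forms agree for the same reason as they do for
$w$.

\begin{theorem}\label{thm:optimal}
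Assume {\rm(A1)}, {\rm(B)}$_T$ for all $T>0$, and {\rm(C1)--(C3)}. Then $w$ is
finite and lower semicontinuous, $\tau_\ve$ is $\ve$-optimal, $\tau^*$ is
optimal, and $\tau^*=\lim_{\ve\to0}\tau_\ve$ a.s. Moreover,
\begin{equation}\label{eq:mean}
\ee^x\{\tau^*\}\le\frac{\gamma(x)+\ee^x\{\zeta^+\}-g(x)}{-d(x)} .
\end{equation}
\end{theorem}

\begin{proof}
For $\sigma\in\bst$, (C1) and (C3) give
\begin{equation}\label{eq:penalty}
\ee^x\{Y_\sigma\}\le\gamma(x)+\ee^x\{\zeta^+\}+d(x)\,\ee^x\{\sigma\},
\end{equation}
so $w$ is finite. It is lower semicontinuous, being the supremum of the
continuous functions $v_n$. Put $u=w-g\ge0$. The set $\{u\le\ve\}$ is closed,
so $\tau_\ve$ is a stopping time and $u(X_{\tau_\ve})\le\ve$ when
$\tau_\ve<\infty$. Likewise, $\tau^*$ is a stopping time.

Fix $x$ and choose any $\sigma_m\in\bst$ with
$\ee^x\{Y_{\sigma_m}\}\ge w(x)-2^{-m}$. The right-hand side of
\eqref{eq:bellman} is at most $w(x)$, so $\ee^x\{u(X_{\sigma_m})\}\le2^{-m}$.
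These bounds are summable, hence $u(X_{\sigma_m})\to0$ a.s. Consequently,
\begin{equation}\label{eq:eventually}
\text{almost surely, }\ \tau_\ve\le\sigma_m\ \text{ for all large }m.
\end{equation}
By Fatou's lemma, $\ee^x\{\tau_\ve\}\le\liminf_m\ee^x\{\sigma_m\}$. By
\eqref{eq:penalty} and $w\ge g$, this is at most the right-hand side of
\eqref{eq:mean}. As $\ve\downarrow0$, the times $\tau_\ve$ increase to a
stopping time $\tau_0\le\tau^*$ whose mean obeys the same bound. Quasi
left-continuity gives $X_{\tau_{1/k}}\to X_{\tau_0}$ a.s., so
$u(X_{\tau_0})=0$ by lower semicontinuity. Thus $\tau_0=\tau^*$ a.s., and
\eqref{eq:mean} follows.

Now apply \eqref{eq:bellman} at $\sigma_m\wedge\tau_\ve$. Since
$u(X_{\sigma_m\wedge\tau_\ve})\le\ve+u(X_{\sigma_m})$,
\[
\ee^x\{Y_{\sigma_m\wedge\tau_\ve}\}
\ge\ee^x\{Y_{\sigma_m}\}-\ve-2^{-m}\ge w(x)-\ve-2^{1-m}.
\]
On $[0,\tau^*]$ the process $Y$ is bounded from above by the integrable
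variable $\|f\|\tau^*+\zeta^+$. We may therefore use Fatou's lemma, first as
$m\to\infty$ with \eqref{eq:eventually} and then as $\ve=1/k\to0$, to get
\begin{equation}\label{eq:attained}
\ee^x\{Y_{\tau_\ve}\}\ge w(x)-\ve,\qquad\ee^x\{Y_{\tau^*}\}\ge w(x).
\end{equation}
Finally, for $\tau=\tau_\ve$ or $\tau=\tau^*$,
\begin{equation}\label{eq:cut}
\ee^x\{Y_\tau\}-\ee^x\{Y_{\tau\wedge T}\}
\le\ee^x\Big\{\int_{\tau\wedge T}^\tau f(X_s)\,ds\Big\}
+\ee^x\big\{\ind{\tau>T}\big(\zeta^++g^-(X_T)\big)\big\}.
\end{equation}
The right-hand side tends to $0$ as $T\to\infty$, by dominated convergence and
(C2). With \eqref{eq:attained}, this shows that $\tau_\ve$ is $\ve$-optimal
and $\tau^*$ is optimal.
\end{proof}

The second theorem replaces (C3) by ergodicity. It uses locally uniform
versions of (C1) and (C2), imposed for every compact set $\Gamma$.
\begin{description}
\item[(C1$'$)] $\sup_{x\in\Gamma}\ee^x\{\zeta^+\ind{\zeta^+>n}\}\to0$ as
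$n\to\infty$.
\item[(C2$'$)] If $A_T\in\ef_T$ and $\sup_{x\in\Gamma}\prob^x(A_T)\to0$ as
$T\to\infty$, then $\sup_{x\in\Gamma}\ee^x\{\ind{A_T}|g(X_T)|\}\to0$.
\end{description}

\begin{theorem}\label{thm:continuous}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(B)}$_T$ for all $T>0$, {\rm(C1$'$)},
{\rm(C2$'$)} and $\mu(f)<0$. Then $w$ is continuous and all conclusions of
Theorem \ref{thm:optimal} hold. In particular, $\tau^*$ is optimal.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:running}(i), (C3) holds with $d\equiv-\delta$ and with
$\gamma$ bounded on compact sets. Conditions (C1) and (C2) follow from
(C1$'$) and (C2$'$), so Theorem \ref{thm:optimal} applies.

Fix a compact set $\Gamma$ and $\eta>0$. By \eqref{eq:mean} and (C1$'$),
$\ee^x\{\tau^*\}$ is bounded on $\Gamma$, so
$\sup_{x\in\Gamma}\prob^x\{\tau^*>T\}\to0$. Take $\tau=\tau^*$ in
\eqref{eq:cut}. For large $T$, each term on the right is at most $\eta$ on
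$\Gamma$: the first by Lemma \ref{lem:running}(ii), the second by (C1$'$) and
(C2$'$). For such $T$, \eqref{eq:attained} and Lemma \ref{lem:uniform} give
$n$ with
\[
w(x)\le\ee^x\{Y_{\tau^*\wedge T}\}+2\eta\le v_n(x)+3\eta,\qquad x\in\Gamma .
\]
Hence the continuous functions $v_n$ increase to $w$ uniformly on compact
sets, and $w$ is continuous.
\end{proof}

\begin{remark}\label{rem:tail}
In \cite{PS16}, uniformity in \eqref{eq:cut} is taken from Corollary 4.4. That
corollary is stated without proof, for any stopping time whose mean is bounded
on $\Gamma$, and it fails in this generality. Take an Ornstein--Uhlenbeck
process, $f\equiv-1$, $g\equiv0$ and $\Gamma=[0,1]$. For $n\ge2$ choose $c_n$
with $\prob^{1/n}\{X_1>c_n\}=1/n$. Let $\tau=n$ on $\{X_0=1/n,\ X_1>c_n\}$,
and $\tau=1$ outside these events. Then $\ee^x\{\tau\}\le2$ for all $x$, but
$\sup_{x\in\Gamma}\ee^x\{\tau-\tau\wedge T\}=1$ for every $T\ge1$. The
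one-sided bound of Lemma \ref{lem:running}(ii) is all that continuity
requires. It needs neither the strong Feller property nor the additional
integrability of $K(X_T)$ that appear in \cite[Theorem 1.1(iii)]{PS14} and
\cite[(A2)]{PS17}.
\end{remark}

\end{document}
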